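# Stretched-Exponential Laws for the Time and Memory of KV-Cache Compression in Tensor Transformer Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

With keys in the unit ball and queries of norm $r$, the key-value (KV) cache of standard attention can be compressed to about $e^r$ entries, and in high dimension no further. We show that the Kronecker structure of tensor attention changes this law. At constant error, for $\log d\ll r\ll d^{3/2}$ and sufficiently long streams, the optimal memory is
$$\exp\big((1+o(1))\,r^{2/3}\log^{1/3}(d/r^{2/3})\big),$$
up to polylogarithmic factors in the stream length. This holds although the attention scores still range over $[-r,r]$. One streaming decoder attains this memory with time $\widetilde O(d)\exp(O(r^{2/3}))$ per token. That time is subpolynomial in the memory, and under SETH its exponent is optimal up to a constant factor. We extend both laws to every tensor order and also determine the memory exponent for $r\gg d^{3/2}$.

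## 1 Introduction

Transformers [VSP+17] generate text one token at a time, and each step attends to the keys and values of all earlier tokens. These vectors form the KV cache. On long contexts, storing and reading the cache is a main cost of decoding.

For standard attention, the limits of cache compression are now well understood. Entrywise multiplicative approximation needs $\Omega(nd)$ bits for $n$ tokens in dimension $d=\Omega(\log n)$ [HO25]. For additive error $\epsilon$, unit keys and queries of norm $r$, the answer in high dimension is about $e^r/\epsilon$ [LAK26, CFI+26a].

Tensor attention [SHT23, AS24] scores pairs of tokens by $\langle q,k_{1,a}\odot k_{2,b}\rangle$. Chen, Li, Liang, Shi, Song and Tian [CLL+25] introduced its two natural caches. The *four-cache* stores the factors, and the *two-cache* stores their $n^2$ products. They present these as a trade-off between time and memory. They also give a clustering bound under the assumptions $\|k_{1,a}\|_2,\|k_{2,b}\|_2\le1$ and $\|q\|_2\le r$. That bound, like those for standard attention, treats a key as an arbitrary point of the unit ball. Products of unit vectors are much more special, so we ask:

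> *How much compression does the Kronecker structure of the keys allow, and does the smallest cache force slow decoding?*

Our contributions are the following.

- **A sharp memory law.** The optimal memory has exponent $r^{2/3}\log^{1/3}(d/r^{2/3})$ with leading constant exactly one. For $r\gg d^{3/2}$ the exponent becomes $\frac d2\log(r/d^{3/2})$. The lower bounds are unconditional (Theorem 4.1).
- **Fast decoding from the smallest cache.** In the first regime, a decoder with optimal memory exponent takes time $\widetilde O(d)\exp(O(r^{2/3}))$ per token (Theorem 4.2). Under SETH, the exponent $\Omega(r^{2/3})$ is necessary (Theorem 4.3).
- **Every order.** With $p$ key streams, the power $2/3$ becomes $2/(p+1)$.

The table compares bounds for two key streams and constant error, omitting factors $\mathrm{poly}(d,\log n)$.

| Method | Memory | Time per token |
|---|---|---|
| Four-cache [CLL+25] | $n$ | $n^2$ |
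| Two-cache [CLL+25] | $n^2$ | $n^2$ |
| SubGen4Cache [CLL+25] | $e^{d+O(r)}$ | – |
| [LAK26, CFI+26a] on the product keys | $e^{(1+o(1))r}$ | – |
| This work, $\log d\ll r\ll d^{3/2}$ | $e^{(1+o(1))r^{2/3}\log^{1/3}(d/r^{2/3})}$ | $e^{O(r^{2/3})}$ |

**Roadmap.** Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 states the results. Section 5 builds the main decoder, and Section 6 treats low dimensions. Section 7 concludes. Appendix A credits the techniques we use, and Appendix B proves the lower bounds.

## 2 Related Work

**KV-cache compression.** SubGen [ZHMK24] combines key clustering with value sampling. Discrepancy methods [KSH+25] led to the nearly tight bounds of [LAK26, CFI+26a]. Restricting key–query cosines to a fixed interval improves the constant in front of $r$ [CFI+26b], but the exponent remains linear in $r$. We do not restrict the scores.

**Fast tensor attention.** Alman and Song [AS24] compute tensor attention offline in time $n^{1+o(1)}$ when $d=O(\log n)$ and all entries are $o(\log^{1/3}n)$. They prove a matching threshold under SETH, and [CPA26] treats other higher-order mechanisms. For $d=\Theta(\log n)$, the entry bound implies $r=o(\log^{3/2}n)$ in our normalization. We reach the same threshold from Euclidean bounds alone, in a stream, and in every dimension $n^{o(1)}$. Our error is $n^{-o(1)}$, whereas theirs is $1/\mathrm{poly}(n)$.

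**Hardness of approximation.** Haverbeck et al. [HAP+26], building on [Rub18], show that standard attention is hard to approximate even with constant error. Our time lower bound is a short reduction from their theorem.

## 3 Preliminary

Section 3.1 gives notation, and Section 3.2 defines decoders. Section 3.3 reduces decoding to a variance bound. Section 3.4 recalls two known lower bounds.

### 3.1 Notations

We fix the number $p\ge2$ of key streams; [CLL+25] studies $p=2$. Constants $c,C$ and those in $O(\cdot)$ depend only on $p$. Throughout, $r\ge1$, $n\ge3$ and $0<\epsilon\le0.1$. Logarithms are natural, and $\widetilde O$ hides factors $\mathrm{polylog}(ndr/\epsilon)$. We write $\odot$ for the entrywise product and $w(S):=\sum_{i\in S}w_i$. Set
$$\theta:=\frac2{p+1},\qquad m:=r^\theta,\qquad L:=1+\max\{0,\log(d/m)\},\qquad \beta:=\frac r{d^{(p+1)/2}}.$$
Thus $m\ge d$ if and only if $\beta\ge1$.

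### 3.2 Tensor Attention with KV Cache

**Definition 3.1 (Tensor attention).** Token $t$ consists of keys $k_{h,t}$ and values $v_{h,t}$ for $h\in[p]$, all in the Euclidean unit ball of $\mathbb R^d$. For a query with $\|q\|_2\le r$ and a tuple $\tau=(\tau_1,\dots,\tau_p)$ of token indices, let
$$T_\tau:=\langle q,k_{1,\tau_1}\odot\cdots\odot k_{p,\tau_p}\rangle,\qquad v_\tau:=v_{1,\tau_1}\odot\cdots\odot v_{p,\tau_p}.$$
Define $Z:=\sum_\tau e^{T_\tau}$, $Y:=\sum_\tau e^{T_\tau}v_\tau$ and $\mathsf{Attn}(q):=Y/Z$.

The vectors $v_\tau$ are the rows of the column-wise Kronecker product $V:=V_1\oslash\cdots\oslash V_p$, and $\|v_\tau\|_2\le1$. We write $\pi_\tau:=e^{T_\tau}/Z$ for the softmax vector.

**Definition 3.2 (Decoder).** A decoder is a randomized one-pass algorithm that supports queries and up to $n$ token insertions. For every fixed stream and query, it outputs a vector within $\ell_2$ distance $\epsilon$ of $\mathsf{Attn}(q)$ with probability at least $0.99$. Let $\mathsf{Mem}(n,d,r,\epsilon)\ge1$ be the least number of bits of state that a decoder needs.

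### 3.3 From Variance Bounds to Decoders

**Lemma 3.3.** Suppose that:

- $\mathbb E(\widehat Z-Z)^2\le c\epsilon^2Z^2$ and $\mathbb E\|\widehat Y-Y\|_2^2\le c\epsilon^2Z^2$ for a small enough constant $c$.

Then:

- With probability at least $0.99$, $|\widehat Z-Z|\le\epsilon Z/8$ and $\|\widehat Y/\widehat Z-Y/Z\|_2\le\epsilon/2$.

*Proof.* By Markov's inequality, both errors are at most $\epsilon Z/8$ with probability $0.99$. Since $\|Y\|_2\le Z$, the error of the ratio is then at most $(\|\widehat Y-Y\|_2+|\widehat Z-Z|)/\widehat Z\le\epsilon/2$. ∎

The remaining error $\epsilon/2$ pays for finite precision. We round keys and values toward zero to multiples of $\epsilon/(Crd)$. This preserves the norm bounds and changes each $T_\tau$ and $v_\tau$ by at most $p\epsilon/C$. A token then occupies $\widetilde O(d)$ bits. Exponentials are evaluated in floating point.

### 3.4 Known Lower Bounds

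**Lemma 3.4 (Index [KNR99]).** Alice holds $N$ bits and sends one message to Bob, who holds an index. If Bob outputs the indexed bit with probability at least $2/3$, the message has $\Omega(N)$ bits, even with shared randomness.

**Lemma 3.5 ([HAP+26, Section 3.3]).** Assume the Strong Exponential Time Hypothesis (SETH) for randomized algorithms. There are constants $C_d,C_B$ with the following property. Let $d=C_d\log n$ and $B=C_B\sqrt{\log n}$. Given $Q,K\in[-B,B]^{n\times d}$ and $X\in[0,1]^{n\times d}$, no algorithm approximates $\mathrm{softmax}(QK^\top/d)X$ entrywise within $0.1$ in time $O(n^{1.5})$.

## 4 Space and Time Complexity of Tensor Decoding

Section 4.1 states the memory law, and Section 4.2 states the time bounds. Section 4.3 specializes them to two key streams.

### 4.1 The Memory Law

**Theorem 4.1 (Optimal memory).** Suppose that:

- $\Psi:=mL^{1-\theta}$ if $m\le d$.
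- $\Psi:=d+\frac d2\log\beta$ if $m\ge d$.

Then:

- For all $n,d,r,\epsilon$,
$$\log\mathsf{Mem}(n,d,r,\epsilon)=\min\{\log n,\Psi\}\pm O\big(\min\{m,d\}+\log(dr/\epsilon)+\log\log n\big).$$

*Proof.* Storing every token takes $\widetilde O(nd)$ bits. The other upper bounds are Theorem 4.2 for $m\le d$ and Theorem 6.2 for $m\ge d$. The lower bound is Theorem B.2. ∎

This does not conflict with the lower bounds in [CLL+25]. Their $\Omega(n^2d)$ reduction uses $n^2$ unrestricted rows, which need not form a Kronecker product. Their other bounds concern exact or multiplicative approximation with no fixed bound on the query norm.

### 4.2 Decoding Time

**Theorem 4.2 (Small memory and fast decoding together).** For all $n,d,r,\epsilon$, there is a decoder such that:

- It uses $\widetilde O(d\epsilon^{-2})\exp(mL^{1-\theta}+O(m))$ bits.
- Initialization, each insertion and each query take time $\widetilde O(d\epsilon^{-2})\exp(O(m))$.

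**Theorem 4.3 (Time lower bound, proved in Appendix B.3).** Suppose that:

- SETH holds for randomized algorithms, and $\epsilon=0.1$.

Then:

- For some $c>0$, no decoder performs all its operations in time $\mathrm{poly}(d,\log n)\exp(cr^\theta)$ each for all $n,d,r$, whatever its memory.

### 4.3 Consequences for Two Key Streams

**Corollary 4.4.** Let $p=2$ and let $\epsilon$ be constant. Then:

- If $\log d\ll r\ll d^{3/2}$ and $\log\log n\ll\Psi\le\log n$, then
$$\log\mathsf{Mem}=(1+o(1))\,r^{2/3}\log^{1/3}(d/r^{2/3}).$$
One decoder has memory $\mathsf{Mem}^{1+o(1)}$ and time $\mathsf{Mem}^{o(1)}$ per token.
- Fix $a>1$ and $\gamma>0$. If $d=\log^an$ and $r=(\gamma\log n)^{3/2}/\sqrt{(a-1)\log\log n}$, then $\mathsf{Mem}=n^{\min\{1,\gamma\}+o(1)}$. Time $n^{o(1)}$ per token is achievable.

*Proof.* In the first case $m/\Psi=L^{-1/3}\to0$ and $L/\Psi=(L/r)^{2/3}\to0$. Since $\log d\le L+\log m$, all error terms are $o(\Psi)$. In the second case $m=o(\log n)$ and $L\sim(a-1)\log\log n$, so $\Psi\sim\gamma\log n$. ∎

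For standard attention, incompressibility and computational hardness both begin at $r=\Theta(\log n)$ [CFI+26b, HAP+26]. For tensor attention in dimension $\log^an$, they separate. Incompressibility begins at $r=\Theta(\log^{3/2}n/\sqrt{\log\log n})$, while decoding takes time $n^{o(1)}$ for every $r=o(\log^{3/2}n)$.

## 5 Main Algorithm

Section 5.1 constructs a hash whose buckets have nearly constant scores. Section 5.2 describes the cache, and Section 5.3 analyzes it. Section 5.4 covers the error measure used in [CLL+25].

The exponent has a simple explanation. Suppose a coordinate contributes $w$ to a score. We can index by this coordinate, which costs a factor $e^L$ in memory. We can instead ignore it and oversample by a factor $e^w$. The contributions satisfy $\sum_i|w_i|^\theta\le m$, and
$$\min\{|w|,L\}\le|w|^\theta L^{1-\theta}.\tag{1}$$
Making the cheaper choice in every coordinate should therefore cost $\exp(mL^{1-\theta})$. The difficulty is that $w$ depends on keys and queries that have not yet arrived. The hash guesses it in advance.

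### 5.1 A Hash with Flat Buckets

Rescale a query and a tuple of keys as $x^0:=\sqrt m\,q/r$ and $x^h:=\sqrt m\,k_h$. Each vector has squared norm at most $m$. Since $m^{(p+1)/2}=r$, the score of $x=(x^0,\dots,x^p)$ is $T(x)=\sum_it_i$, where $t_i:=\prod_{h=0}^px_i^h$. The AM–GM inequality gives
$$\sum_i|t_i|^\theta\le\frac1{p+1}\sum_{h=0}^p\|x^h\|_2^2\le m.\tag{2}$$

**Definition 5.1 (The hash).** Independently for each $i\in[d]$:

- Draw $G$ with $\Pr[G=\ell]=2^{-\ell}$ for $\ell\ge1$, and set $\ell_i:=\min\{G,\lfloor\sqrt m\rfloor+1\}$.
- Draw $a_{0,i},\dots,a_{p,i}$ independently and uniformly from the multiples of $\ell_i^{-p}$ in $(-\ell_i,\ell_i)$.
- Set $w_i:=\prod_{h=0}^pa_{h,i}$.

For $y\in\mathbb R^d$, let $\bar y_i$ be $y_i$ rounded toward zero to a multiple of $\ell_i^{-p}$. For $0\le h\le p$, the *label* of $y$ is
$$S_h(y):=\begin{cases}\{i:\bar y_i\ne0,\ |w_i|\ge1\}&\text{if }\bar y_i\in\{0,a_{h,i}\}\text{ for all }i,\\ \bot&\text{otherwise.}\end{cases}$$
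The tuple $x$ *collides* if $S_0(x^0)=\cdots=S_p(x^p)\ne\bot$. Let $P(x)$ be the probability of this event.

**Lemma 5.2 (Properties of the hash).** Suppose that:

- $\|x^h\|_2^2\le m$ for $0\le h\le p$, and $\Delta:=(p+2)m$.

Then:

- **Part 1.** $P(x)\ge e^{-Cm}$, and $P(x)$ is computable with $d\cdot\mathrm{poly}(m)$ arithmetic operations.
- **Part 2.** If no label is $\bot$ and $I:=\bigcap_{h=0}^pS_h(x^h)$, then $|T(x)-w(I)|\le\Delta$ and $\sum_{i\in I}|w_i|^\theta\le m$.

*Proof of Part 1.* Collision is an intersection of $d$ independent events, one per coordinate. Let $P_i$ be their probabilities. Each is computed by enumerating the $\mathrm{poly}(m)$ outcomes of $(\ell_i,a_{0,i},\dots,a_{p,i})$.

The event for coordinate $i$ holds if $\bar x_i^h=0$ for all $h$. It also holds if $\bar x_i^h=a_{h,i}$ for all $h$, because $|w_i|\ge1$ forces every $a_{h,i}$ to be nonzero. Put $\xi_i:=\max_h|x_i^h|$.

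*Case 1: $\xi_i<1$.* All rounded entries vanish unless $\ell_i^p\xi_i\ge1$. Let $\delta$ be the probability of that exception. Since $\Pr[\ell_i=1]=1/2$, we have $\delta\le1/2$. Markov's inequality gives $\delta\le\xi_i^2\,\mathbb E[G^{2p}]$. Hence $P_i\ge1-\delta\ge e^{-2\delta}\ge e^{-C\xi_i^2}$.

*Case 2: $\xi_i\ge1$.* Let $\ell:=\lfloor\xi_i\rfloor+1\le2\xi_i$. Since $\xi_i\le\sqrt m$, this level is drawn with probability at least $2^{-\ell}$. At this level every $\bar x_i^h$ is a possible value of $a_{h,i}$. Hence $P_i\ge2^{-\ell}(2\ell^{p+1})^{-(p+1)}\ge e^{-C\xi_i^2}$.

Now multiply over $i$ and use $\sum_i\xi_i^2\le(p+1)m$.

*Proof of Part 2.* Let $\bar t_i:=\prod_h\bar x_i^h$. No label is $\bot$, so $|x_i^h|<\ell_i$ for all $h$ and $\bar t_i\in\{0,w_i\}$. Replacing one factor at a time gives
$$|t_i-\bar t_i|\le(p+1)\,\ell_i^{-p}\,\ell_i^p=p+1.$$

If $i\in I$, then $\bar t_i=w_i$ and $|t_i|\ge|w_i|\ge1$. If $i\notin I$, then $|\bar t_i|<1$, so $|t_i|<p+2$. In both cases,
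$$\big|t_i-w_i\mathbb 1\{i\in I\}\big|\le(p+2)\min\{1,|t_i|\}\le(p+2)|t_i|^\theta.$$
Summing and applying (2) proves the first claim. The second follows from (2) and $|w_i|\le|t_i|$ on $I$. ∎

### 5.2 The Two-Level Cache

Keeping one token for every label would use too much memory. We therefore sample within coarser buckets and use the labels only to index the samples. Define
$$\Phi:=mL^{1-\theta},\qquad J(S):=\{i\in S:w_i\ge L\},\qquad M_J:=\lceil e^{\Phi-L|J|}\rceil.$$

**Algorithm 1 (One copy of the cache).** Draw one hash.

*Insert.* Do the following independently for each stream $h\in[p]$.

1. Compute the label $S$ of the new key under $S_h$. Discard the key if $S=\bot$ or $L|J(S)|>\Phi$.
2. Let $J:=J(S)$ and increment a counter $n_{h,J}$.
3. Offer the key, its value and its label to a reservoir $R_{h,J}$ of capacity $M_J$. The reservoir holds a uniform sample without replacement [Vit85], indexed by label.

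*Query.*

1. Compute $S:=S_0(x^0)$. If $S=\bot$, return $(0,0)$. Otherwise let $J:=J(S)$.
2. For each $h$, let $X_h$ be the number of tokens in $R_{h,J}$ with label $S$. If some $X_h=0$, return $(0,0)$.
3. For each $h$, choose one of these tokens, $\widehat\tau_h$, uniformly. Set $N_h:=n_{h,J}X_h/|R_{h,J}|$.
4. Writing $P_\tau$ for the collision probability of the query with the tuple $\tau$, return
$$\widehat Z:=\frac{e^{T_{\widehat\tau}}}{P_{\widehat\tau}}\prod_{h=1}^pN_h,\qquad\widehat Y:=\widehat Z\,v_{\widehat\tau}.$$

### 5.3 Analysis

**Lemma 5.3 (Size and variance).** For every fixed stream and query:

- **Part 1.** Algorithm 1 stores at most $2e^{\Phi+m}$ tokens per stream.
- **Part 2.** $\mathbb E\widehat Z=Z$, $\mathbb E\widehat Y=Y$, and $\mathbb E\|\widehat Y\|_2^2\le\mathbb E\widehat Z^2\le e^{O(m)}Z^2$.

*Proof of Part 1.* We have
$$\sum_{J:\,L|J|\le\Phi}M_J\le2e^\Phi\sum_{J\subseteq[d]}e^{-L|J|}=2e^\Phi(1+e^{-L})^d\le2e^{\Phi+m}.$$
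The first step uses $\lceil y\rceil\le2y$ for $y\ge1$, the second is the binomial theorem, and the third uses $de^{-L}\le m$.

*Proof of Part 2.* Condition on the hash. If no tuple collides with the query, the output is zero. Otherwise let $S$ be the query's label and $J:=J(S)$. Among all tokens inserted in stream $h$, let $A_h$ be those with label $S$. Let $B_h\supseteq A_h$ be those whose label $S'\ne\bot$ satisfies $J(S')=J$. The colliding tuples are exactly $A:=A_1\times\cdots\times A_p$.

**Step 1: the reservoirs are large enough.** Let $W:=\sum_{i\in S\setminus J}\max\{w_i,0\}$. Then
$$L|J|+W\le\sum_{i\in S}\min\{|w_i|,L\}\le L^{1-\theta}\sum_{i\in S}|w_i|^\theta\le\Phi.$$
The first step uses the definition of $J$, the second is (1), and the third is Lemma 5.2 for any colliding tuple. Hence no token of $B_h$ was discarded in the first insertion step, $n_{h,J}=|B_h|$, and $M_J\ge e^W$.

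**Step 2: two lower bounds on $Z$.** By Lemma 5.2, every tuple in $A$ has score within $\Delta$ of $w(S)$. Now take a tuple in $B_1\times\cdots\times B_p$. The intersection $I$ of its labels with $S$ satisfies $J\subseteq I\subseteq S$, so $w(I)\ge w(S)-W$. Therefore
$$Z\ge e^{w(S)-\Delta}\prod_h|A_h|,\qquad Z\ge e^{w(S)-W-\Delta}\prod_h|B_h|.\tag{3}$$
For $\tau\in A$, this gives
$$e^{T_\tau}\prod_h\Big(|A_h|+\frac{|B_h|}{M_J}\Big)\le e^{w(S)+\Delta}\Big(\prod_h|A_h|+\frac{2^p-1}{M_J}\prod_h|B_h|\Big)\le2^pe^{2\Delta}Z.\tag{4}$$
The first step expands the product and uses $|A_h|\le|B_h|$ and $M_J\ge1$. The second uses (3) and $M_J\ge e^W$.

**Step 3: moments given the hash.** Regard the draws in different streams as independent, with $N_h=0$ when $X_h=0$. The variable $X_h$ is hypergeometric, so its variance is at most its mean. If $|B_h|\le M_J$, then $N_h=|A_h|$ exactly. In either case,
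$$\mathbb EN_h=|A_h|,\qquad\mathbb EN_h^2\le|A_h|^2+|A_h||B_h|/M_J.$$
By symmetry, each $t\in A_h$ satisfies
$$\mathbb E[N_h\mathbb 1\{\widehat\tau_h=t\}]=1,\qquad\mathbb E[N_h^2\mathbb 1\{\widehat\tau_h=t\}]\le|A_h|+|B_h|/M_J.$$
Independence across streams and (4) now give
$$\mathbb E[(\widehat Z,\widehat Y)\mid\text{hash}]=\sum_{\tau\text{ collides}}\frac{e^{T_\tau}}{P_\tau}(1,v_\tau),\qquad\mathbb E[\widehat Z^2\mid\text{hash}]\le2^pe^{2\Delta}Z\sum_{\tau\text{ collides}}\frac{e^{T_\tau}}{P_\tau^2}.$$

**Step 4: averaging over the hash.** The tuple $\tau$ collides with probability $P_\tau\ge e^{-Cm}$. So the estimates are unbiased, and $\mathbb E\widehat Z^2\le2^pe^{2\Delta+Cm}Z^2$. Finally, $\|\widehat Y\|_2\le\widehat Z$. ∎

*Proof of Theorem 4.2.* Average $e^{O(m)}\epsilon^{-2}$ independent copies and apply Lemma 3.3.

In each copy, keep the nonempty buckets and their currently stored labels in binary tries of depth $d$. Keep each reservoir, and each list of tokens sharing a label, in a balanced tree with subtree counts. This takes $\widetilde O(d)$ bits per stored token, and Part 1 of Lemma 5.3 gives the memory bound.

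An insertion changes at most one sampled token per stream and takes time $\widetilde O(d)$ per copy. A query takes time $\widetilde O(d)\cdot\mathrm{poly}(m)$ per copy, including the computation of $P_{\widehat\tau}$. ∎

### 5.4 The Spectral Error Guarantee

The algorithms in [ZHMK24, CLL+25] measure error by $\epsilon\|\pi\|_2\|V\|_2$. Our laws hold for this measure too.

**Corollary 5.4.** Suppose that:

- Values are floating-point numbers, and the allowed error is $\epsilon\|\pi\|_2\|V\|_2$.

Then:

- Theorem 4.1 holds, and Theorem 4.2 holds with an additional factor $\mathrm{poly}(d)$.

*Proof.* Our decoders estimate $Z$ to relative error $O(\epsilon)$ using only the keys. We estimate $Y$ by value sampling, as in [ZHMK24].

Fix a coordinate $j$ with $F_j:=\prod_h\sum_t(v_{h,t})_j^2>0$; otherwise $Y_j=0$. In each stream, maintain one token $\tau_h$ sampled with probability proportional to $(v_{h,t})_j^2$. The variable $F_je^{T_\tau}/(v_\tau)_j$ has mean $Y_j$ and second moment at most $F_jZ^2\|\pi\|_2^2$.

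We have $\sum_jF_j=\|V\|_F^2\le d\|V\|_2^2$. Averaging $O(d/\epsilon^2)$ samples per coordinate therefore gives mean squared error at most $c\epsilon^2Z^2\|\pi\|_2^2\|V\|_2^2$. Since $\|Y/Z\|_2\le\|\pi\|_2\|V\|_2$, the proof of Lemma 3.3 applies. Lemma B.1 proves the lower bound for both error measures. ∎

## 6 Space Complexity in the Low-Dimensional Regime where $d\le m$

Here $\beta\ge1$. Section 6.1 bounds the total influence of the keys in one stream. Section 6.2 turns this bound into a decoder.

### 6.1 Total Sensitivity

Fix the query and one key from each of the other $p-1$ streams, and let $u$ be their entrywise product. By AM–GM, $u$ lies in
$$U:=\Big\{u\in\mathbb R^d:\sum_i|u_i|^\alpha\le r^\alpha\Big\},\qquad\alpha:=2/p\le1.$$

**Lemma 6.1.** Suppose that:

- $k_j$ are finitely many keys in the unit ball, with weights $\omega_j>0$.
- $\pi_u(j):=\omega_je^{\langle u,k_j\rangle}/\sum_l\omega_le^{\langle u,k_l\rangle}$ and $\sigma_j:=\max_{u\in U}\pi_u(j)$.

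Then:

- $\sum_j\sigma_j\le(C\beta)^{d/2}$.

*Proof.* Let $u_j$ attain $\sigma_j$. Put $\lambda:=\sqrt{\beta d}$ and $z_j:=\lambda k_j+u_j/\lambda$. Group the indices by the integer vector obtained by rounding $z_j$ toward zero.

Within a group, $\langle u_j-u_l,k_j-k_l\rangle\le\|z_j-z_l\|_2^2/4\le d$. Consequently,
$$\pi_{u_j}(l)\,\pi_{u_l}(j)=\sigma_j\sigma_l\,e^{-\langle u_j-u_l,k_j-k_l\rangle}\ge\sigma_j\sigma_le^{-d}.$$
Let $s$ be the sum of $\sigma_j$ over one group. With sums over that group,
$$s\ge\sum_{j,l}\sigma_j\pi_{u_j}(l)\ge\sum_{j,l}\sqrt{\sigma_j\sigma_l\,\pi_{u_j}(l)\,\pi_{u_l}(j)}\ge e^{-d/2}s^2.$$
The first step uses that $\pi_{u_j}$ is a probability vector. The second applies AM–GM to the terms $(j,l)$ and $(l,j)$, and the third uses the preceding display. Thus $s\le e^{d/2}$.

It remains to count the groups. Subadditivity of $y^\alpha$ and Hölder's inequality give
$$\sum_i|z_{j,i}|^\alpha\le\lambda^\alpha d^{1-\alpha/2}+(r/\lambda)^\alpha=2d\beta^{\alpha/2}.$$
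The rounded vectors satisfy the same bound. Their number is therefore at most
$$e^{2d}\Big(\sum_{a\in\mathbb Z}e^{-(|a|/\sqrt\beta)^\alpha}\Big)^d\le e^{2d}\Big(1+2\sqrt\beta\int_0^\infty e^{-y^\alpha}dy\Big)^d\le(C\beta)^{d/2}.\qquad∎$$

### 6.2 A Decoder with the Optimal Exponent

**Theorem 6.2.** If $m\ge d$, there is a decoder that uses $(C\beta)^{d/2}\epsilon^{-2}\,\mathrm{poly}(d,\log(nr/\epsilon))$ bits.

*Proof.* Let $D$ be eight times the bound in Lemma 6.1, and let $M:=\lceil CD\epsilon^{-2}\log n\rceil$.

**Reducing $2M$ weighted tokens to $M$.** Rounding $u\in U$ toward zero to $d^{-1}\mathbb Z^d$ keeps it in $U$ and changes each $\pi_u(j)$ by a factor of at most $e^2$. Enumerating this grid gives estimates $\sigma_j\le\widetilde\sigma_j\le8\sigma_j$.

Choose positive integers $c_j\ge2M\widetilde\sigma_j/D$ with sum $4M$. They exist because $\sum_j\widetilde\sigma_j\le D$. Draw $M$ independent tokens with probabilities $\rho_j:=c_j/(4M)\ge\sigma_j/(2D)$. Give each drawn token the weight $\omega_j/(M\rho_j)$.

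**Streaming.** In each stream, every $M$ new tokens form a list of level zero with unit weights. Two lists of equal level are reduced to one list of the next level. At most $O(M\log n)$ tokens are stored, and each weight is a rational number with $O(\log n\log M)$ bits. A query evaluates $Z$ and $Y$ on the stored tokens, weighting a tuple by the product of its weights.

**Error.** Fix the query. Arrange the reductions performed so far into $R=O(\log n)$ rounds, one for each stream and level. The reductions in a round act independently on disjoint sets of tokens.

Condition on the state before a round, and call its sums $Z',Y'$. In terms of the stream being reduced,
$$Z'=\sum_j\omega_jf(k_j),\qquad Y'=\sum_j\omega_jy_j,\qquad\|y_j\|_2\le f(k_j),$$
where $f$ is a nonnegative combination of functions $e^{\langle u,\cdot\rangle}$ with $u\in U$.

Let $E$ be one set being reduced, and let $Z'_E$ be its contribution to $Z'$. By the definition of $\sigma_j$, we have $\omega_jf(k_j)\le\sigma_jZ'_E$ for $j\in E$. The reduction is unbiased. For each of the two sums, its mean squared error is at most
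$$\frac1M\sum_{j\in E}\frac{(\omega_jf(k_j))^2}{\rho_j}\le\eta\,(Z'_E)^2,\qquad\eta:=\frac{2D}M.$$

So a round adds conditional variance at most $\eta(Z')^2$. After $i$ rounds, the second moment of the denominator is at most $(1+\eta)^iZ^2$. Martingale increments are orthogonal, so both final mean squared errors are at most $((1+\eta)^R-1)Z^2\le c\epsilon^2Z^2$. Lemma 3.3 finishes the proof. ∎

## 7 Conclusion

Under Euclidean norm bounds, the Kronecker structure makes tensor attention far more compressible than standard attention. For $\log d\ll r\ll d^{(p+1)/2}$, the optimal memory exponent and a time exponent of order $r^{2/(p+1)}$ are achieved by the same decoder.

Three questions remain. We have not optimized the dependence on $\epsilon$, so the memory law is sharp only when $\log(1/\epsilon)=o(\Psi)$. Our guarantees assume that the stream does not depend on the decoder's randomness. Finally, the decoder of Section 6 is not designed to be fast, and a real trade-off between time and memory may exist for $r\ge d^{(p+1)/2}$.

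# Appendix

## A More Related Work

**Hashing-based estimators.** Sampling from the query's bucket and dividing by the collision probability is the method of Charikar and Siminelakis [CS17, CS19]. Subsampling the hash tables to save space appears in [BIW19]. Definition 5.1 is inspired by the random sets in the sparse disjointness protocol of [HW07]. What we add is the multiscale hash for multilinear scores and the reservoir sizes $M_J$, which give the sharp constant.

**Covering numbers.** For $p=2$, product keys lie in the $\ell_1$ ball. Combining its covering numbers [Sch84] with SubGen suggests the order of $\Psi$. That route loses a constant factor in the exponent, and it scans all clusters on each query.

**Sensitivity sampling.** Section 6 uses sensitivity sampling [LS10], applied to attention in [CFI+26b], together with merge-and-reduce [BS80]. The substitution $z=\lambda k+u/\lambda$ is Minty's change of variables [Min62].

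**Reductions from Index.** The framework of Appendix B comes from [HO25, CLL+25]. Encoding bits by the presence of keys appears in [CFI+26a].

## B Lower Bounds

Section B.1 gives a general reduction, and Section B.2 applies it to two families of keys. Section B.3 proves the time lower bound.

### B.1 Reduction from Index

**Lemma B.1.** Suppose that:

- Each $y$ in a finite set $\mathcal F$ has vectors $k_y,g_y$ in the unit ball and a query $q_y$ of norm at most $r$.
- $s(y,y'):=\langle q_y\odot g_y^{\odot(p-1)},k_{y'}\rangle$.
- Every $y$ satisfies $s(y,y)=\Lambda$ and $\sum_{y'\in\mathcal F}e^{s(y,y')-\Lambda}\le\Gamma$.

Then:

- $\mathsf{Mem}=\Omega(\min\{n,|\mathcal F|/\Gamma,e^\Lambda\})$, for both error measures.

*Proof.* Let $N:=\lfloor c\min\{n,|\mathcal F|/\Gamma,e^\Lambda\}\rfloor$ for a small constant $c$. We may assume $N\ge1$.

Choose $2N$ elements of $\mathcal F$ uniformly without replacement. Given that $y$ is chosen, the sum of $e^{s(y,y')-\Lambda}$ over the other chosen elements has expectation at most $2N\Gamma/|\mathcal F|\le1/200$. By Markov's inequality, this sum is at most $0.01$ for at least half of the chosen elements in expectation. Hence there is a set $\mathcal G$ of size $N$ with
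$$\sum_{y'\in\mathcal G\setminus\{y\}}e^{s(y,y')}\le0.01\,e^\Lambda\qquad\text{for all }y\in\mathcal G.$$

**Alice** holds bits $(\chi_y)_{y\in\mathcal G}$. For each $y$, she inserts a token with first key $\chi_yk_y$. Its other keys and all its values are zero. She sends the decoder's state to Bob.

**Bob** holds $y\in\mathcal G$. He inserts $N$ tokens with key $g_y$ and value $e_1$ in streams $2,\dots,p$. In stream 1, one of these tokens has key $k_y$ and value $e_1$, and the others have zero key and zero value. He then queries $q_y$.

There are $(2N)^p$ tuples, and any tuple containing a zero key has score zero. Therefore
$$Y=N^{p-1}e^\Lambda e_1,\qquad Z=N^{p-1}\big((1+\chi_y)e^\Lambda+R\big),$$
where $0\le R\le0.01e^\Lambda+2^pN\le0.02e^\Lambda$. The first coordinate of $Y/Z$ is at least $0.98$ if $\chi_y=0$ and at most $0.5$ if $\chi_y=1$. So Bob recovers $\chi_y$, and Lemma 3.4 applies.

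For the spectral measure, note that $\|V\|_2^2=N^{p-1}$. Every score is shared by at least $N^{p-1}$ tuples, so $\|\pi\|_2^2\le\max_\tau\pi_\tau\le N^{-(p-1)}$. The allowed error is again at most $\epsilon$. ∎

### B.2 Memory Lower Bound

**Theorem B.2 (Lower bound in Theorem 4.1).**

- If $m\le d$, then $\mathsf{Mem}=\Omega(\min\{n,e^{\Psi-L-3m}\})$.
- If $m\ge d$, then $\mathsf{Mem}=\Omega(\min\{n,\beta^{d/2}3^{-d}/r\})$.

*Proof.* **Case $m\le d$.** Let $\ell:=\lfloor m/L^\theta\rfloor$ and $b:=\lfloor d/m\rfloor$. If $\ell=0$, then $\Psi<L$ and the claim is trivial. Otherwise note that $\ell b\le d$ and $e^L/(2e)\le b\le e^L$.

Take $\ell$ disjoint blocks of $b$ coordinates, and let $\mathcal F:=[b]^\ell$. Let $k_y=g_y$ have entry $\ell^{-1/2}$ at position $y_i$ of block $i$ for each $i$, and zero elsewhere. Set $q_y:=rk_y$. Then
$$s(y,y')=\lambda\,|\{i:y_i=y_i'\}|,\qquad\lambda:=r\ell^{-(p+1)/2}=(m/\ell)^{1/\theta}\ge L.$$
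We may take $\Gamma=(1+(b-1)e^{-\lambda})^\ell\le2^\ell$, and $e^\Lambda=e^{\lambda\ell}\ge b^\ell$. Both $|\mathcal F|/\Gamma$ and $e^\Lambda$ are therefore at least
$$(b/2)^\ell\ge e^{\ell L-3\ell}\ge e^{\Psi-L-3m}.$$
The first step uses $4e\le e^3$, and the second uses $m/L^\theta-1\le\ell\le m$. Apply Lemma B.1.

**Case $m\ge d$.** Let $b:=\lfloor\sqrt\beta\rfloor$. The points of $\{0,\dots,b\}^d$ have at most $db^2+1\le2r$ distinct squared norms. Let $\mathcal F$ consist of the points with the most common squared norm $a$. Then $|\mathcal F|\ge\beta^{d/2}/(2r)$.

Set $k_y:=y/(b\sqrt d)$, $q_y:=rk_y$ and $g_y:=\mathbf 1/\sqrt d$. Then $s(y,y')=(\beta/b^2)\langle y,y'\rangle$. Since $\beta\ge b^2$, we have $\Lambda\ge a$ and $\Lambda-s(y,y')\ge\|y-y'\|_2^2/2$. As $\sum_{j\in\mathbb Z}e^{-j^2/2}\le3$, we may take $\Gamma=3^d$.

Also $|\mathcal F|e^{-a}\le(\sum_{j\ge0}e^{-j^2})^d\le3^d$, so $e^\Lambda\ge|\mathcal F|/3^d$. Apply Lemma B.1. ∎

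### B.3 Time Lower Bound

*Proof of Theorem 4.3.* Take an instance $(Q,K,X)$ from Lemma 3.5, and fix a column $j$ of $X$. For $t\in[n]$, insert the token
$$k_{1,t}:=\frac{K_t}{B\sqrt d},\qquad v_{1,t}:=X_{t,j}e_1,\qquad k_{h,t}:=\frac{\mathbf 1}{\sqrt d},\qquad v_{h,t}:=e_1\quad(h\ge2).$$
For each row $i$, query $q:=Bd^{(p-2)/2}Q_i$. Its norm is at most $r:=\max\{1,B^2d^{(p-1)/2}\}$, and $r^\theta=O(\log n)$.

The score of $\tau$ is $\langle Q_i,K_{\tau_1}\rangle/d$. Hence the first coordinate of $\mathsf{Attn}(q)$ is entry $(i,j)$ of $\mathrm{softmax}(QK^\top/d)X$. Run $O(\log n)$ independent decoders for each column and take medians. With high probability, this gives every entry within $0.1$.

Choose $c$ so small that $\exp(cr^\theta)\le n^{1/4}$. A decoder as in the theorem would then solve the instance in time $n^{5/4}\,\mathrm{polylog}(n)$, contradicting Lemma 3.5. ∎

## References

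- [AS24] J. Alman, Z. Song. How to capture higher-order correlations? Generalizing matrix softmax attention to Kronecker computation. ICLR 2024.
- [BIW19] A. Backurs, P. Indyk, T. Wagner. Space and time efficient kernel density estimation in high dimensions. NeurIPS 2019.
- [BS80] J. Bentley, J. Saxe. Decomposable searching problems I. J. Algorithms, 1980.
- [CFI+26a] J. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205.
- [CFI+26b] J. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, B. Prokhorov. Attention under bounded key–query similarity: space complexity and transformer anisotropy. arXiv:2610.35020.
- [CLL+25] Y. Chen, X. Li, Y. Liang, Z. Shi, Z. Song, Y. Tian. Time and memory trade-off of KV-cache compression in tensor transformer decoding. arXiv:2503.11108.
- [CPA26] S. Chakrabarti, T. Pitassi, J. Alman. Poly-attention: a general scheme for higher-order self-attention. arXiv:2602.02422.
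- [CS17] M. Charikar, P. Siminelakis. Hashing-based-estimators for kernel density in high dimensions. FOCS 2017.
- [CS19] M. Charikar, P. Siminelakis. Multi-resolution hashing for fast pairwise summations. FOCS 2019.
- [HAP+26] L. Haverbeck, C. Amo Alonso, A. F. Posada-Moreno, S. Trimpe, M. Pavone. Efficiently approximating attention is hard. arXiv:2609.37261.
- [HO25] T. Haris, K. Onak. Compression barriers for autoregressive transformers. COLT 2025.
- [HW07] J. Håstad, A. Wigderson. The randomized communication complexity of set disjointness. Theory of Computing, 2007.
- [KNR99] I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. Computational Complexity, 1999.
- [KSH+25] E. Kochetkova, K. Sheth, I. Han, A. Zandieh, M. Kapralov. Streaming attention approximation via discrepancy theory. NeurIPS 2025.
- [LAK26] E. Liberty, A. Andoni, E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602.
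- [LS10] M. Langberg, L. Schulman. Universal ε-approximators for integrals. SODA 2010.
- [Min62] G. Minty. Monotone (nonlinear) operators in Hilbert space. Duke Math. J., 1962.
- [Rub18] A. Rubinstein. Hardness of approximate nearest neighbor search. STOC 2018.
- [Sch84] C. Schütt. Entropy numbers of diagonal operators between symmetric Banach spaces. J. Approx. Theory, 1984.
- [SHT23] C. Sanford, D. Hsu, M. Telgarsky. Representational strengths and limitations of transformers. NeurIPS 2023.
- [Vit85] J. Vitter. Random sampling with a reservoir. ACM Trans. Math. Software, 1985.
- [VSP+17] A. Vaswani et al. Attention is all you need. NeurIPS 2017.
- [ZHMK24] A. Zandieh, I. Han, V. Mirrokni, A. Karbasi. SubGen: token generation in sublinear time and memory. arXiv:2402.06082.
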